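# Offset costs that keep robust tracking MPC stable under setpoint switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control for tracking accepts unreachable setpoints and, for a constant setpoint, steers the plant to the best admissible steady output. This paper asks whether convergence survives when the setpoint switches among values that all have the *same* best admissible output. In general it does not, even without perturbations. For convex offset costs and compact convex sets of feasible setpoints with non-empty interior, we determine all the pairs for which convergence survives for every admissible plant and controller design. If the offset cost is symmetric, the only such pair, up to a linear change of coordinates, is a box with the 1-norm. For strongly convex offset costs and designs that are regular at the target, we give a bound on the offset weight that ensures local input-to-state stability under arbitrary switching, and we show that it is sharp for linear plants with three outputs. With one output and a Lipschitz tracking cost, a large weight also gives global nominal convergence. With two or more outputs it need not: for a class of rate-limited linear plants, a sharp corner of the set of feasible setpoints produces periodic orbits away from the target for every choice of quadratic weights.

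## 1 Introduction

Model predictive control (MPC) for tracking optimizes an artificial reference together with the input sequence, and penalizes its distance from the setpoint through an offset cost. The scheme was introduced for linear systems in [2] and extended to nonlinear systems in [3]; see [4] for a survey. The setpoint does not appear in the constraints, so it may change at any time without loss of feasibility. It may also be unreachable, in which case the controller finds the best admissible steady output without a separate target optimizer.

Later work has addressed local optimality through norm-like offset costs [5], periodic targets [6], transient performance [7] and non-convex sets of equilibria [8]. Polver, Limon, Previdi and Ferramosca [1] treat nonlinear plants with non-additive perturbations. They allow a wide family of convex offset costs, are motivated by setpoints that change unpredictably, and prove input-to-state stability (ISS) of the best admissible equilibrium.

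These convergence theorems concern a target that is constant, or periodic and known, from some time on. Bounds in terms of the variation of the optimal steady state are known for a different architecture, in which an online optimization algorithm drives a reference governor [9]. A bound of this kind for MPC for tracking would have to cover the case in which the setpoint moves and the best admissible output does not. This case occurs whenever an upper control layer keeps asking, by varying amounts, for more than the plant can deliver. All the controllers involved then stabilize the same equilibrium, but their Lyapunov functions differ, and switching among stable systems need not preserve stability [10]. To our knowledge, this case has not been studied.

We study it for the controller of [1] and obtain the following results.

- Theorem 1 classifies the convex offset costs and convex sets of feasible setpoints for which convergence holds for every admissible design. For these pairs it bounds the tracking error under arbitrary setpoint signals and perturbations. No quadratic offset cost belongs to the class.
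- Theorem 2 concerns strongly convex offset costs and regular designs. The constant $\mathfrak b_1$, which only has to be positive in [1], guarantees local ISS under switching when it exceeds an explicit threshold. Below the threshold there are unstable linear examples.
- Theorems 3 and 4 concern large offset weights. These restore global nominal convergence for regular single-output designs with a Lipschitz tracking cost. They fail to do so for a class of rate-limited linear plants with several outputs, when the target is a sharp corner.

Several ideas come from other fields. The identity in Theorem 1(ii) is the gate property of Dress and Scharlau [11], with a convex function in place of a metric. We verify it with the least-element argument of Cottle and Veinott [12]. The resulting costs include the asymmetric tropical distance, whose relation to tropically convex sets is studied in [13]. The periodic orbit behind Theorem 1 exploits the fact that a cyclically monotone relation cannot contain two different subdifferentials [14, §24]. The mechanism behind Theorem 4 is related to input directionality under saturation [15] and to the failure of sign-based gradient methods [16].

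Section 2 recalls the controller and states the problem. Section 3 presents the results, Section 4 solves an example exactly, and Section 5 concludes. The proofs are in the Appendix.

### Notation

The Euclidean norm is $\|\cdot\|$, and $\|x\|_P^2=x^\top Px$. The open ball with center $z$ and radius $\Delta$ is $\mathcal B(z,\Delta)$. The coordinate vectors are $\mathbf e_i$, and $\mathbf 1$ is the vector of ones. Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$. The subdifferential of a convex function $V$ is $\partial V$. The gauge of a polytope $\mathcal P$ with $0$ in its interior is $z\mapsto\min\{s\ge0: z\in s\mathcal P\}$. A set $\mathcal A$ is symmetric if $\mathcal A=-\mathcal A$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$.

## 2 Problem formulation

Consider the system
$$x(k+1)=f(x(k),u(k),w(k)),\qquad (x(k),u(k))\in\mathcal Z=\mathcal X\times\mathcal U,\tag{1}$$
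with output $h(x,u)\in\mathbb R^p$. The perturbation $w(k)$ lies in a symmetric box $\mathcal W$. Let $\mathcal Y\subset\mathbb R^p$ be the set of feasible setpoints. To each $y\in\mathcal Y$ corresponds a nominal equilibrium $(g_x(y),g_u(y))$. The input is parametrized by a policy $u=\pi(y,x,v)$, and $v=g_v(y)$ produces that equilibrium.

The tracking cost of a state $x$ with respect to an artificial reference $y\in\mathcal Y$ is
$$\begin{aligned}J(x,y)=\min_{\mathbf v}\ &\sum_{j=0}^{N-1}\ell\big(\hat x(j)-g_x(y),v(j)-g_v(y)\big)+V_f\big(\hat x(N)-g_x(y),y\big)\\ \text{s.t. }\ &\hat x(0)=x,\quad \hat x(j+1)=f\big(\hat x(j),\pi(y,\hat x(j),v(j)),0\big),\\ &(\hat x(j),v(j))\in\mathcal Z_j(y)\ \ (j<N),\quad \hat x(N)\in\mathcal X_f(y).\end{aligned}\tag{2}$$
We set $J=\infty$ when (2) is infeasible. The tightened constraints are
$$\mathcal Z_j(y)=\{(x,v):(x,\pi(y,x,v))\in\mathcal Z\}\ominus(\mathcal R(j)\times\{0\}).$$
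Given the current setpoint $r(k)\in\mathbb R^p$, the controller solves
$$\min_{y\in\mathcal Y}\ J(x(k),y)+V_O(y-r(k))\tag{3}$$
and applies the first input of any minimizer. This is the controller of [1], with each constraint imposed for the selected $y$. A state is *feasible* if the value of (3) is finite, which does not depend on $r(k)$.

**Assumption 1 (Offset cost and feasible setpoints).** The set $\mathcal Y$ is compact and convex, with non-empty interior. The function $V_O:\mathbb R^p\to\mathbb R$ is convex and positive definite. For every $r\in\mathbb R^p$, the best admissible steady output
$$q(r)=\arg\min_{y\in\mathcal Y}V_O(y-r)$$
is unique.

A *design* consists of the plant and all the ingredients of (2). It does not include $V_O$. We call it *admissible* if it satisfies the following version of [1, Assumptions 1–8].

**Assumption 2 (Admissible design).**

1. The maps $f,h$ are continuous and $\mathcal Z$ is compact. Each $y\in\mathcal Y$ determines its equilibrium and $g_v(y)$ uniquely, and the equilibrium is interior to $\mathcal Z$. The maps $g_u,g_v$ are continuous, and $g_x$ is Lipschitz with constant $L_g>0$.
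2. The maps $\pi,\ell,V_f$ are uniformly continuous on bounded sets in their arguments other than $y$, with moduli independent of $y$.
3. A set $\mathcal F(0)$ contains the one-step effect of every $w\in\mathcal W$. The set $\mathcal F(j)$ contains the deviation, after $j$ nominal steps with a common feasible $(y,\mathbf v)$, caused by an initial deviation in $\mathcal F(0)$. Moreover, $\mathcal R(0)=\{0\}$ and $\mathcal F(j)\oplus\mathcal R(j)\subseteq\mathcal R(j+1)$.
4. There are inputs $v_f(y)$ and sets $\Omega(y)\supseteq\mathcal X_f(y)\oplus\mathcal F(N-1)$ such that $\Omega(y)\times\{v_f(y)\}\subseteq\mathcal Z_{N-1}(y)$ and $\mathcal X_f(y)\times\{v_f(y)\}\subseteq\mathcal Z_N(y)$. A nominal step with $v_f(y)$ maps $\Omega(y)$ into $\mathcal X_f(y)$ and decreases $V_f$ by at least the stage cost.
5. There are $a,\bar a,\epsilon>0$ such that $\ell(e,d)\ge a\|e\|^2$, $0\le V_f(e,y)\le\bar a\|e\|^2$, and $\|x-g_x(y)\|\le\epsilon$ implies $x\in\mathcal X_f(y)$. The minima in (2) and (3) are attained, and the finite values of $J$ are bounded.

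We use two standard consequences; see [1, Lemma 1 and Appendix A.2]. First, the constant sequence $v_f(y)$ is feasible near $g_x(y)$. Hence, for some $\bar c>0$,
$$\begin{aligned}&J(x,y)\le\bar a\|x-g_x(y)\|^2&&\text{if }\|x-g_x(y)\|\le\epsilon,\\ &a\|x-g_x(y)\|^2\le J(x,y)\le\bar c\|x-g_x(y)\|^2&&\text{if }J(x,y)<\infty.\end{aligned}\tag{4}$$
Second, let $x^+$ be the successor of $x$ under an input that is optimal for $J(x,y)$ and a perturbation $w\in\mathcal W$. The shifted input sequence is feasible at $x^+$, and for some $\lambda\in\mathcal K$,
$$J(x^+,y)\le J(x,y)-a\|x-g_x(y)\|^2+\lambda(\|w\|).\tag{5}$$
In particular, the constraints are satisfied under every setpoint signal.

For a constant $r$, [1, Theorem 1] states that $g_x(q(r))$ is ISS, under a growth condition on $V_O$ that quadratic costs satisfy. We ask what remains true when $r(k)$ varies and $q(r(k))$ does not.

**Definition 1 (Equivalent setpoints and switching-safe pairs).** Setpoints $r,r'$ are *equivalent* if $q(r)=q(r')$. The pair $(\mathcal Y,V_O)$ is *switching-safe* if $x(k)\to g_x(q(r))$ for every admissible design, every feasible initial state, and every signal with values in a pair $\{r,r'\}$ of equivalent setpoints, when $w\equiv0$.

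## 3 Offset cost design

### 3.1 Switching-safe offset costs

Definition 1 involves only two setpoints and no perturbations. The next theorem shows that it already forces a rigid geometry, and that this geometry gives a much stronger property.

**Theorem 1 (Classification of the switching-safe pairs).** *Under Assumption 1, the following statements are equivalent.*

(i) *The pair $(\mathcal Y,V_O)$ is switching-safe.*

(ii) *For all $r\in\mathbb R^p$ and $y\in\mathcal Y$,*
$$V_O(y-r)=V_O(y-q(r))+V_O(q(r)-r).\tag{6}$$

(iii) *The function $V_O$ is the gauge of a polytope with vertices $\xi_1,\dots,\xi_M$. The set $\mathcal Y$ is an intersection of possibly infinitely many half-spaces $\{y:\nu^\top y\ge b\}$, for each of which $\nu^\top\xi_j>0$ holds for at most one index $j$.*

(iv) *For every admissible design there are $c>0$ and $\theta\in(0,1)$ such that, for all feasible initial states, all perturbations in $\mathcal W$ and all setpoint signals, with $q_k=q(r(k))$,*
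$$\begin{aligned}\|x(k)-g_x(q_k)\|^2\le\ &c\,\theta^k\|x(0)-g_x(q_0)\|^2\\&+c\sum_{i=0}^{k-1}\theta^{k-1-i}\big(\lambda(\|w(i)\|)+\|q_{i+1}-q_i\|\big).\end{aligned}\tag{7}$$

*Proof.* See Appendix A.1. ∎

When (6) fails, the proof constructs a real-analytic plant with $p+1$ states whose closed loop has a periodic orbit that avoids all equilibria. Its stage cost is quadratic in the state and a norm in the input. Each of the two setpoints can be held for any prescribed minimum time, so no dwell time chosen independently of the design can replace (6).

**Corollary 1 (Consequences for common choices).** *Let Assumption 1 hold.*

1. *No differentiable or strictly convex $V_O$ is switching-safe on any $\mathcal Y$.*
2. *If $V_O(-z)=V_O(z)$, the pair is switching-safe if and only if, in suitable linear coordinates, $V_O$ is the 1-norm and $\mathcal Y$ is a box with sides parallel to the axes.*
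3. *Every product of simplices admits a switching-safe offset cost.*
4. *If $p\ge2$ and $\mathcal Y$ has a smooth boundary, it admits none.*

*Proof.* See Appendix A.2. ∎

**Remark 1.** One can always compute $q(r)$ by a separate steady-state optimization and pass it to the controller in place of $r$. Equivalent setpoints then give the same control law. Theorem 1 identifies the cases in which the one-layer controller (3) performs this replacement implicitly, and shows that no other case is safe for all plants.

### 3.2 Strongly convex offset costs: a sharp local threshold

Quadratic offset costs are not switching-safe, but they may work for a given design. We call $V_O$ *$\omega$-strongly convex* if $V_O-\omega\|\cdot\|^2$ is convex. For $V_O(z)=\|z\|_T^2$ this means $T\succeq\omega I$. Define
$$\gamma=\frac{\bar a}{a},\qquad\tau=\frac{\omega}{\bar aL_g^2}.\tag{8}$$
For such costs one can take $\alpha_O(s)=\omega s^2$ in [1, Assumption 9]. Both constants of [1, Assumption 10] then equal $\tau/4$.

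**Assumption 3 (Regularity at $q\in\mathcal Y$).** The map $g_x$ is differentiable at $q$. With $x^*=g_x(q)$, there is $P\succ0$ such that
$$J(x,y)=(1+o(1))\|x-g_x(y)\|_P^2\quad\text{as }(x,y)\to(x^*,q),\ y\in\mathcal Y.$$

**Remark 2.** Assumption 3 holds in the usual smooth setting. Suppose that $f,\pi,g_x$ are $C^1$, that $\ell$ is a positive definite quadratic form, that $V_f$ is quadratic with a matrix continuous in $y$, and that the constraints of (2) are inactive near the equilibrium. Write $e=x-g_x(y)$. By (4), the optimal input deviations are $O(\|e\|)$. For such inputs, the cost differs by $o(\|e\|^2)$ from that of the problem linearized at $q$. The minimizer of the linearized problem is feasible for small $e$, so $P$ is its Riccati matrix.

**Theorem 2 (Local stability under switching).**

1. *Let Assumptions 1–3 hold, and let $V_O$ be $\omega$-strongly convex with*
$$\tau>\frac{\gamma-1}{2}.\tag{9}$$
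*There are $\delta>0$, $\theta<1$ and $\sigma\in\mathcal K$, depending only on the design, $q$ and $\omega$, such that*
$$\|x^+-x^*\|_P\le\theta\|x-x^*\|_P+\sigma(\|w\|)\tag{10}$$
*whenever $\|x-x^*\|_P\le\delta$ and $q(r)=q$. Thus $x^*$ is locally ISS, uniformly over all signals of such setpoints.*

2. *Let $\gamma>1$ and $0<\tau<(\gamma-1)/2$. There is a linear plant with three states and three outputs, with quadratic costs and a polytope $\mathcal Y$, that satisfies Assumptions 1–3 with these values of $\gamma$ and $\tau$, and for which a periodic signal of equivalent setpoints makes $x^*$ unstable with $w\equiv0$.*

*Proof.* See Appendix A.3. ∎

In the notation of [1], the condition $\mathfrak b_1>0$ for constant setpoints becomes $\mathfrak b_1>(\gamma-1)/8$ for switching setpoints. We make no claim about the case of equality.

### 3.3 Global convergence for large offset weights

With one output, a sufficiently large weight extends convergence to the whole feasible set.

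**Theorem 3 (One output).** *Let $p=1$ and let Assumptions 2 and 3 hold on a compact interval $\mathcal Y$. Suppose that $|J(x,y)-J(x,y')|\le\Lambda|y-y'|$ whenever both values are finite. There is $\omega_0$ such that, if $V_O$ satisfies Assumption 1 and is $\omega_0$-strongly convex, then $x(k)\to x^*$ from every feasible state, for $w\equiv0$ and every signal with $q(r(k))\equiv q$.*

*Proof.* See Appendix A.4. ∎

By Hoffman's error bound [17], the Lipschitz hypothesis holds when (2) is a quadratic program whose feasible set in $(x,\mathbf v,y)$ is a polytope. With several outputs, the conclusion fails even for such designs.

**Assumption 4 (Rate-limited linear design).** The design is admissible, with plant $x^+=Ax+Bu+w$, output $Cx$, $g_x(y)=Gy$ and $g_u(y)=0$. Neither $0$ nor $-1$ is an eigenvalue of $A$. The policy is $\pi=Kx+v$, with $v_f(y)=-KGy$ and $\mathcal X_f(y)=Gy+\mathcal E$. The sets $\mathcal U$, $\mathcal R(j)$ and $\mathcal E$ are symmetric polytopes. The costs $\ell$ and $V_f$ are positive definite quadratic forms independent of $y$.

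The condition $g_u=0$ holds for integrating plants. It also holds in velocity form, where $u$ is the actuator increment and $\mathcal U$ describes its rate limits.

**Theorem 4 (Periodic orbits for all quadratic weights).** *Let Assumption 4 hold, with $\mathcal Y$ compact and convex. There are a number $\Delta>0$ and finitely many open convex cones with dense union in $\mathbb R^p$, independent of $\mathcal X$, of $\mathcal Y$ and of all the weights, with the following property.*

*Suppose that the outer normal cone of $\mathcal Y$ at $q$ meets both $\mathcal C$ and $-\mathcal C$, where $\mathcal C$ is one of these cones. Let $\eta$ be any point with $\mathcal B(\eta,\Delta)\subseteq\mathcal Y$ and $\mathcal B(G\eta,\Delta)\subseteq\mathcal X\ominus\mathcal R(N)$. Then, for every $V_O=\|\cdot\|_T^2$ with $T\succ0$, there are setpoints $r^\pm$ with $q(r^\pm)=q$ whose alternation produces a nominal 2-periodic trajectory with outputs in $\mathcal B(\eta,\Delta)$.*

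*Proof.* See Appendix A.5. ∎

**Remark 3.** The hypothesis on the normal cone cannot hold for $p=1$. For $p\ge2$, take $n\in\mathcal C$ and a non-zero vector $d\perp n$ so small that $n\pm d\in\mathcal C$. The hypothesis holds whenever $\mathcal Y$ contains $q$ and lies in the wedge $\{y:(d\pm n)^\top(y-q)\le0\}$. The output can then be held near any point $\eta$ that has the stated margin from the constraints, however far it is from $q$. The setpoints $r^\pm$ may depend on $\eta$ and on the weights.

## 4 Case study

Consider three tanks with levels $x\in[-5,105]^3$, which are also the outputs. Pump $i$ feeds tank $i$ and draws equally from the other two tanks and from a reservoir:
$$x^+=x+Bu+w,\qquad B=4I-\mathbf 1\mathbf 1^\top,\qquad\mathcal U=[-1,1]^3.$$
Take $N=1$, $\mathcal Y=[0,100]^3$, $\mathcal W=\tfrac12\mathcal U$, $\pi=-B^{-1}x+v$ and $v_f(y)=g_v(y)=B^{-1}y$. The remaining ingredients are
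$$\Omega(y)=y+B\mathcal U,\qquad\mathcal X_f(y)=y+\tfrac12B\mathcal U,$$
$$\ell(e,d)=\|B^{-1}e\|^2+\|d\|^2,\qquad V_f(e)=\|B^{-1}e\|^2,\qquad V_O=\omega\|\cdot\|^2 .$$
Since $B^{-1}=(I+\mathbf 1\mathbf 1^\top)/4$, we have $\mathcal W\subseteq\frac12B\mathcal U$, and the design is admissible with $\gamma=16$ and $L_g=\bar a=1$.

The three setpoints $r_i=100\cdot\mathbf 1+125\,\mathbf e_i$ are equivalent. Their best admissible output is $q=100\cdot\mathbf 1$, that is, all tanks full. By Theorem 2, this state is locally ISS under arbitrary switching when $\omega>7.5$.

Let $w\equiv0$ and apply $r_1,r_2,r_3$ cyclically. With $d=v-g_v(y)$ we have $y=x+B(u-d)$, and (3) becomes the strictly convex problem
$$\min\ \|u-d\|^2+2\|d\|^2+\omega\|y-r_i\|^2,\qquad u\in\mathcal U,\ d\in\tfrac12\mathcal U,\ y\in\mathcal Y .$$
Put $\varsigma=2\mathbf e_i-\mathbf 1$. By the first-order conditions, $(u,d)=(\varsigma,-\varsigma/2)$ is optimal provided that $y\in\mathcal Y$ and
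$$\omega\,\varsigma_j\,[B(r_i-y)]_j\ge5/2,\qquad j=1,2,3.\tag{11}$$
Starting from $x=s\mathbf 1$, these inputs give the following values.

| $i$ | $x-s\mathbf 1$ | $y-s\mathbf 1$ | $B(y-s\mathbf 1)$ | $x^+-s\mathbf 1$ |
|---|---|---|---|---|
| 1 | $(0,0,0)$ | $(7.5,-4.5,-4.5)$ | $(31.5,-16.5,-16.5)$ | $(5,-3,-3)$ |
| 2 | $(5,-3,-3)$ | $(0.5,4.5,-7.5)$ | $(4.5,20.5,-27.5)$ | $(2,2,-6)$ |
| 3 | $(2,2,-6)$ | $(-2.5,-2.5,1.5)$ | $(-6.5,-6.5,9.5)$ | $(-1,-1,-1)$ |

For $8\le s\le92$, all three references lie in $\mathcal Y$, and
$$\varsigma_j[B(r_i-y)]_j\ge125-(100-s)-27.5\ge5.5 .$$
Hence (11) holds for every $\omega\ge1$, and each cycle lowers all three levels by one unit. Although every setpoint calls for full tanks, the controller drains them from $92$ to $7$ in $255$ samples, however large $\omega$ is.

If the offset cost is replaced by $\omega\|\cdot\|_1$, Corollary 1 and (7) apply. For every $\omega>0$ and every switching among the $r_i$, the nominal levels then converge exponentially to $100$.

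## 5 Conclusion

In MPC for tracking, the unreachable part of a setpoint can prevent convergence even though it does not affect the target. Among convex offset costs and compact convex sets of feasible setpoints with interior, only the pairs of Theorem 1 exclude this for all admissible designs. For strongly convex costs and regular designs, a sharp bound on the weight gives local ISS. Large weights give global nominal convergence for one output under a Lipschitz condition, but not in general for several outputs. The exact local thresholds for one and two outputs are not determined here.

## Appendix A Proofs

### A.1 Proof of Theorem 1

Write $V=V_O$. The implication (iv)⇒(i) is immediate.

**(i)⇒(ii).** Suppose that (6) fails for some $r$ and some $\bar y\in\mathcal Y$, and put $q=q(r)$. Then $\bar y\ne q$, and the setpoints $r$ and $q$ are equivalent. Label the functions $V(\cdot-r)$ and $V(\cdot-q)$ as $\phi_1,\phi_2$ in such a way that
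$$\phi_1(\bar y)-\phi_1(q)<\phi_2(\bar y)-\phi_2(q).\tag{12}$$

*Step 1: a cycle of references.* Let $z(s)=q+s(\bar y-q)$. For an integer $L\ge 1$ define
$$y_k=z(k/L)\quad(0\le k\le L),\qquad y_{L+j}=z\Big(1-\frac{2j-1}{2L}\Big)\quad(1\le j\le L).$$
These $n_0=2L+1$ points are distinct. Set $y_{n_0}=y_0$. Put $i_k=1$ for $1\le k\le L$ and $i_k=2$ for $L<k\le n_0$, and choose $\nu_k\in\partial\phi_{i_k}(y_k)$. Extend these sequences with period $n_0$, and let
$$D_k=\nu_k^\top(y_k-y_{k-1})+\|y_k-y_{k-1}\|^2 .$$
Over one period, the quadratic terms add up to $O(1/L)$. The linear terms form Riemann sums of the monotone derivatives of $\phi_1\circ z$, from $0$ to $1$, and of $\phi_2\circ z$, from $1$ to $0$. By (12), $\sum_{k=1}^{n_0}D_k<0$ for every sufficiently large $L$. Fix such an $L$.

*Step 2: a cycle of states.* For $\rho\in(0,1)$, the recursion $E_k+D_k=\rho^2E_{k-1}$ has the periodic solution
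$$E_k=-\frac1{1-\rho^{2n_0}}\sum_{j=0}^{n_0-1}\rho^{2j}D_{k-j},$$
which tends to $+\infty$ as $\rho\uparrow1$. Fix $\rho$ such that $E_k>\|\nu_k\|^2/4$ for all $k$. Let $Gy=(y,0)\in\mathbb R^{p+1}$ and
$$x_k=\Big(y_k+\tfrac12\nu_k,\ \sqrt{E_k-\|\nu_k\|^2/4}\Big).$$
Then
$$\|x_k-Gy_k\|^2=E_k,\qquad\|x_{k+1}-Gy_k\|^2=E_{k+1}+D_{k+1}=\rho^2E_k .$$
Since $p+1\ge2$, there is a skew-symmetric matrix $S_k$ with
$$x_{k+1}-Gy_k=\rho\,e^{S_k}(x_k-Gy_k).$$
The $y_k$ are distinct within a period, so there is a polynomial map $S(u)$ with skew-symmetric values and $S(y_k)=S_k$.

*Step 3: the design.* Take the plant
$$x^+=Gu+\rho\,e^{S(u)}(x-Gu)+w,\qquad h(x,u)=G^\top x .$$
Its nominal equilibria are exactly the pairs $(Gy,y)$. Choose $N=1$, $\pi=v$, $v_f(y)=y$, and
$$V_f(e)=\|e\|^2,\qquad\ell(e,d)=(1-\rho^2)\|e\|^2+R\|d\| .$$
Let $\Omega(y)$ and $\mathcal X_f(y)$ be the closed balls around $Gy$ of radii $d_0$ and $\rho d_0$, with $d_0$ so large that every $\Omega(y)$ contains every $x_k$. Let $\mathcal X$ and $\mathcal U$ be closed balls whose interiors contain all the $\Omega(y)$ and $\mathcal Y$, respectively. Let $\mathcal W=\mathcal F(0)=\mathcal R(1)$ be a box inside the ball of radius $(1-\rho)d_0$. Assumption 2 then holds for every $R>0$.

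Choose $R$ larger than the Lipschitz constant of $v\mapsto\|f(x,v,0)-Gy\|^2$ on $\mathcal U$, uniformly in $(x,y)\in\mathcal X\times\mathcal Y$. For $x\in\Omega(y)$, the unique minimizer in (2) is then $v=y$, and $J(x,y)=\|x-Gy\|^2$.

At time $k$, apply the setpoint that corresponds to $\phi_{i_k}$. At the state $x_k$, the objective of (3) is, up to a constant,
$$\|y-y_k-\tfrac12\nu_k\|^2+\phi_{i_k}(y).$$
It is strictly convex and has $0$ as a subgradient at $y_k$. The controller therefore applies $u=y_k$, and the nominal successor is $x_{k+1}$. The last component of every $x_k$ is positive, so this periodic trajectory avoids all equilibria. Hence (i) fails.

**(ii)⇒(iii).** *Step 1: $V$ is a support function.* Let $\nu\in\partial V(z)$. Choose interior points $y_i$ of $\mathcal Y$ with $\nu^\top y_i\to\min_{y\in\mathcal Y}\nu^\top y$. Put
$$r_i=y_i-z,\qquad z_i=y_i-q(r_i).$$
By (6), the functions $V(\cdot-r_i)$ and $V(\cdot-q(r_i))$ differ by a constant near $y_i$, so $\nu\in\partial V(z_i)$. Using (6) at $y_i$ and then the subgradient inequality,
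$$V(z_i)=V(z)-V(z-z_i)\le\nu^\top z_i\le\nu^\top y_i-\min_{y\in\mathcal Y}\nu^\top y\to0 .$$
The $z_i$ are bounded and $V$ is positive definite, so $z_i\to0$. The graph of $\partial V$ is closed, hence $\nu\in\mathcal D:=\partial V(0)$.

Since $\nu$ is a subgradient at both $0$ and $z$, we have $V(z)=\nu^\top z$. Thus $V$ is the support function of the compact convex set $\mathcal D$, which has $0$ in its interior, and
$$\partial V(z)=\{\nu\in\mathcal D:\nu^\top z=V(z)\}.$$

*Step 2: an inclusion between faces.* Let $\nu\in\partial V(z)$, and let $y$ minimize $\nu^\top y$ on $\mathcal Y$. The subgradient inequality gives $q(y-z)=y$, so (6) reads
$$V(z+\zeta)=V(z)+V(\zeta),\qquad\zeta\in\mathcal Y-y .$$
If $\zeta$ is interior to $\mathcal Y-y$, it follows that $\partial V(\zeta)=\partial V(z+\zeta)$. Every element $\nu'$ of this set satisfies $\nu'^\top z=V(z+\zeta)-V(\zeta)=V(z)$. By homogeneity,
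$$\partial V(\zeta)\subseteq\partial V(z)\quad\text{for all }\zeta\in\operatorname{int}\mathcal T(y),\tag{13}$$
where $\mathcal T(y)$ is the tangent cone of $\mathcal Y$ at $y$.

*Step 3: $\mathcal D$ is a polytope.* Fix an open ball $\mathcal B_0\subset\mathcal Y$. If $\nu$ is an exposed point of $\mathcal D$, then $\partial V(z)=\{\nu\}$ for some $z$. By (13), $\partial V=\{\nu\}$ on a translate $\mathcal B_0-y\subset\mathcal Y-\mathcal Y$. Different exposed points give disjoint translates inside this bounded set, so there are finitely many of them. By Straszewicz's theorem [14, Theorem 18.6], exposed points are dense among extreme points, and $\mathcal D$ is a polytope.

Consequently, $V$ is the gauge of the polar polytope. Its vertices $\xi_j$ correspond bijectively to the facets $\partial V(\xi_j)$ of $\mathcal D$.

*Step 4: the half-spaces.* The set $\mathcal Y$ is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [14, Theorem 18.8]. Let $y$ be such a point, and scale its inner normal $\nu$ so that it lies on the boundary of $\mathcal D$. Then $\nu\in\partial V(\xi_j)$ for some $j$, and $\mathcal T(y)=\{\zeta:\nu^\top\zeta\ge0\}$. If $\nu^\top\xi_i>0$, then (13) gives $\partial V(\xi_i)\subseteq\partial V(\xi_j)$. Both sets are facets, so $i=j$.

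**(iii)⇒(ii).** With $\Xi=[\xi_1\ \cdots\ \xi_M]$,
$$V(z)=\min\{\mathbf 1^\top\beta:\beta\ge0,\ \Xi\beta=z\}.$$
Fix $r$ and let $\mathcal L=\{\beta\ge0:r+\Xi\beta\in\mathcal Y\}$.

This set is closed under the componentwise minimum $\wedge$. Indeed, each defining inequality $\nu^\top\Xi\beta\ge b-\nu^\top r$ has non-positive coefficients except possibly at one index $j$. If $\beta,\beta'\in\mathcal L$ and, say, $\beta_j\le\beta'_j$, then replacing $\beta$ by $\beta\wedge\beta'$ does not decrease the left-hand side.

Let $q$ minimize $V(\cdot-r)$ on $\mathcal Y$, and let $\beta^*$ be an optimal representation of $q-r$. Then $\beta^*$ minimizes $\mathbf 1^\top\beta$ on $\mathcal L$. Since $\beta\wedge\beta^*\in\mathcal L$, this forces $\beta\ge\beta^*$ for all $\beta\in\mathcal L$. If $\beta$ is an optimal representation of $y-r$ with $y\in\mathcal Y$, then
$$V(y-q)\le\mathbf 1^\top(\beta-\beta^*)=V(y-r)-V(q-r).$$
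The reverse inequality is subadditivity, and (6) follows. The argument also shows that (iii) by itself implies uniqueness of $q(r)$.

**(ii) and (iii)⇒(iv).** By (6), the setpoints $r$ and $q(r)$ give the same minimizers in (3). For $q\in\mathcal Y$ and feasible $x$, define
$$W(x,q)=\min_{y\in\mathcal Y}J(x,y)+V(y-q).$$
As a gauge, $V$ is positively homogeneous, is Lipschitz with some constant $\bar m$, and satisfies $V(z)\ge m\|z\|$ for some $m>0$.

Let $y$ be a minimizer, and put $e=\|x-g_x(y)\|$ and $s=\|y-q\|$. We claim that
$$e\ge\min\{L_gs,e_0\},\qquad e_0=\min\Big\{\frac\epsilon2,\frac m{4\bar aL_g}\Big\}.\tag{14}$$
Otherwise, choose $\delta$ with $e<\delta<\min\{L_gs,e_0\}$, and let $y'=y+\frac{\delta}{L_gs}(q-y)\in\mathcal Y$. Then $\|x-g_x(y')\|\le2\delta\le\epsilon$. Optimality of $y$ and (4) give
$$\frac{m\delta}{L_g}\le V(y-q)-V(y'-q)\le J(x,y')\le4\bar a\delta^2,$$
which contradicts $\delta<e_0$.

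We have $\|x-g_x(q)\|\le e+L_gs$ and $s\le\operatorname{diam}\mathcal Y$. Together with (14), this gives the first inequality in
$$c_1\|x-g_x(q)\|^2\le ae^2\le W(x,q)\le c_2\|x-g_x(q)\|^2,\tag{15}$$
with constants $c_2>c_1>0$ independent of $x$ and $q$. The last inequality follows from (4) when $\|x-g_x(q)\|\le\epsilon$, and from the boundedness of $W$ otherwise. By (5) and (15), for any $q'\in\mathcal Y$,
$$W(x^+,q')\le J(x^+,y)+V(y-q')\le\Big(1-\frac{c_1}{c_2}\Big)W(x,q)+\lambda(\|w\|)+\bar m\|q'-q\| .$$
Iterating and applying (15) again gives (7). ∎

### A.2 Proof of Corollary 1

1. A gauge is neither differentiable at $0$ nor strictly convex.

2. If the pair is safe and $V_O$ is symmetric, the vertices in (iii) come in opposite pairs. Each normal $\nu$ is then orthogonal to all but at most one pair. Since $\mathcal Y$ is bounded, each pair has a normal that is not orthogonal to it. Choosing one vertex from each pair therefore gives linearly independent vectors, and these span $\mathbb R^p$. In this basis $V_O$ is the 1-norm, and each half-space constrains a single coordinate. Conversely, a box with the 1-norm satisfies (iii).

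3. Identify a simplex with $\{y\in\mathbb R^{p+1}:y\ge0,\ \mathbf 1^\top y=1\}$ inside its affine hull. Take $\xi_j=(p+1)\mathbf e_j-\mathbf 1$, so that $V_O(z)=\max_j(-z_j)$ on $\{\mathbf 1^\top z=0\}$. The constraint $y_i\ge0$ has a positive coefficient only on $\xi_i$, so (iii) holds. For a product, add the costs of the factors; this preserves (6).

4. Suppose that the pair is safe. Apply (13) at a point $z$ where $V_O$ is differentiable. Then $V_O$ is linear on some tangent cone $\mathcal T(y)$, which here is a half-space. Being non-negative, $V_O$ vanishes on the bounding hyperplane. For $p\ge2$ this contradicts positive definiteness. ∎

### A.3 Proof of Theorem 2

**First statement.** Translate so that $x^*=0$ and $q=0$, and let $G$ be the derivative of $g_x$ at $0$. By (4), $P\preceq\bar aI$, so $\|Gy\|_P^2\le\bar aL_g^2\|y\|^2$ for $y\in\mathcal Y$.

Let $q(r)=0$ and $\phi(y)=V_O(y-r)-V_O(-r)$. For $y\in\mathcal Y$ and $\vartheta\in[0,1]$, strong convexity gives
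$$0\le\phi(\vartheta y)\le\vartheta\phi(y)-\omega\vartheta(1-\vartheta)\|y\|^2 .$$
Dividing by $\vartheta$ and letting $\vartheta\downarrow0$ yields $\phi(y)\ge\omega\|y\|^2$. Substituting this back,
$$\phi(y)-\phi(\vartheta y)\ge\omega(1-\vartheta^2)\|y\|^2 .\tag{16}$$

Let $y$ be optimal at a state $x$ near $0$. Comparison with the reference $0$ gives $\omega\|y\|^2\le J(x,0)\le\bar a\|x\|^2$. Thus $y=O(\|x\|)$, and all the remainder terms below depend only on the design, $q$ and $\omega$. By Assumption 3, there is a positive function $\chi=\chi(\|x\|)$, tending to $0$ with $\|x\|$, such that
$$\big|J(x,\vartheta y)-\|x-\vartheta Gy\|_P^2\big|\le\chi^2\|x\|^2,\qquad\vartheta\in[0,1].$$
Put $e=x-Gy$. Comparing $y$ with $\vartheta y$ and using (16),
$$2(1-\vartheta)e^\top PGy+(1-\vartheta)^2\|Gy\|_P^2+2\chi^2\|x\|^2\ge\omega(1-\vartheta^2)\|y\|^2 .$$
The choice $1-\vartheta=\chi$ gives $e^\top PGy\ge\tau\|Gy\|_P^2-o(\|x\|^2)$. Therefore
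$$\|e\|_P^2+(1+2\tau)\|Gy\|_P^2\le\|x\|_P^2+o(\|x\|^2).\tag{17}$$

Let $\hat x$ be the nominal successor and $\rho^2=1-1/\gamma$. By (4) and (5), $J(\hat x,y)\le\rho^2J(x,y)$. Hence $\hat x=O(\|x\|)$, and Assumption 3 gives $\|\hat x-Gy\|_P\le\rho\|e\|_P+o(\|x\|)$. By (17) and the Cauchy–Schwarz inequality,
$$\|\hat x\|_P\le\rho\|e\|_P+\|Gy\|_P+o(\|x\|)\le\Big(\rho^2+\frac1{1+2\tau}\Big)^{1/2}\|x\|_P+o(\|x\|).$$
The coefficient is less than $1$ exactly when (9) holds. Uniform continuity of $f$ gives $\|x^+-\hat x\|_P\le\sigma(\|w\|)$, and (10) follows.

**Second statement.** Let $\rho^2=1-1/\gamma$ and identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Consider
$$x^+=Ax+u+w,\qquad h=x,\qquad A=\rho\operatorname{diag}(e^{\mathrm i\psi},1).$$
Take $N=1$, $\pi=v$, $v_f(y)=g_v(y)=(I-A)y$, and
$$V_f=\|e\|^2,\qquad\ell=(1-\rho^2)\|e\|^2+R\|d\|^2,\qquad V_O=\tau\|\cdot\|^2 .$$
The constants in (8) have the prescribed values for all $R>0$ and $\psi$.

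Let $\delta>0$, and let $\varphi\in(0,\pi/2)$ be a rational multiple of $2\pi$. Define
$$\zeta_k=(e^{\mathrm ik\varphi},\delta),\qquad r_k=(\delta e^{\mathrm ik\varphi},-1),\qquad\mathcal Y=\operatorname{conv}\{0,\zeta_0,\zeta_1,\dots\}.$$
The set $\mathcal Y$ is a pyramid with non-empty interior. Moreover,
$$r_k^\top\zeta_j=\delta\big(\cos((k-j)\varphi)-1\big),\tag{18}$$
which is zero if $\zeta_j=\zeta_k$ and negative otherwise. Hence $q(r_k)=0$ for all $k$.

Choose $\Omega(y)$, $\mathcal X_f(y)$, $\mathcal X$, $\mathcal U$ as large balls and $\mathcal W$ as a small box, as in Appendix A.1. For $\|x\|\le1$ and all $y\in\mathcal Y$, the constraints of (2) are then inactive. Solving (2) gives
$$J(x,y)=m\|x-y\|^2,\qquad x^+=y+A_R(x-y),$$
where $m=1-\rho^2/(1+R)$ and $A_R=\frac R{1+R}A$. In particular, Assumption 3 holds.

Put $\kappa=m/(m+\tau)$. Under $r_k$, the optimal reference is the projection of $\kappa x+(1-\kappa)r_k$ onto $\mathcal Y$. Let $\Pi_k$ be the orthogonal projection onto the line through $\zeta_k$. If $x$ is small and $x^\top\zeta_k>0$, the optimal reference is $\kappa\Pi_kx$. Indeed, this point lies in $\mathcal Y$. By (18), the residual $\kappa(I-\Pi_k)x+(1-\kappa)r_k$ is orthogonal to $\zeta_k$ and has a negative inner product with the other $\zeta_j$.

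Apply $r(k)=r_k$ and write $x(k)=S^kz(k)$, where $S=\operatorname{diag}(e^{\mathrm i\varphi},1)$. As long as $z$ is small and $z^\top\zeta_0>0$,
$$z^+=\Phi z,\qquad\Phi=S^{-1}\big(A_R+\kappa(I-A_R)\Pi_0\big).$$

We first evaluate $\Phi$ at the limiting values
$$R=\infty,\qquad\delta=0,\qquad\kappa=\frac1{1+\tau},\qquad\cos\varphi=\frac1{2-\kappa}.$$
Let $z=(e^{-\mathrm i\varphi},0)$ and $\beta=\kappa\cos\varphi=1/(1+2\tau)$. Then $\kappa\Pi_0z=(\beta,0)$ and $|e^{-\mathrm i\varphi}-\beta|^2=1-\beta$. Fix $\psi=-\arg(e^{-\mathrm i\varphi}-\beta)$. This gives
$$\Phi z=\big(\beta+\rho\sqrt{1-\beta}\big)z .$$
The inequality $\tau<(\gamma-1)/2$ is equivalent to $\rho^2>1-\beta$, so this eigenvalue exceeds $1$. It is also simple. The columns of the planar block of $\Phi$ have norm at most $1$, so that block has determinant at most $1$ in modulus, and the third eigenvalue is $\rho$.

A simple real eigenvalue and its eigenvector vary continuously with the matrix. Hence, for large finite $R$, small $\delta>0$ and a nearby rational angle, $\Phi$ still has an eigenvalue greater than $1$, with an eigenvector $z$ satisfying $z^\top\zeta_0>0$. Trajectories that start at arbitrarily small positive multiples of $z$ grow geometrically until they leave a fixed neighborhood of the origin. ∎

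### A.4 Proof of Theorem 3

Translate so that $q=0$, and let $V_O$ be $\omega$-strongly convex. Let $y_k$ be the optimal reference, $J_k=J(x(k),y_k)$ and $e_k=\|x(k)-g_x(y_k)\|$.

We first show that $e_k\to0$ implies $x(k)\to x^*$. Fix $\vartheta<1$ close to $1$. For large $k$, comparison of $y_k$ with $\vartheta y_k$, together with (4) and (16), gives
$$\omega(1-\vartheta^2)y_k^2\le\bar a\big(e_k+L_g(1-\vartheta)|y_k|\big)^2 .$$
With $s=\limsup|y_k|$, this yields $\omega(1+\vartheta)s^2\le\bar aL_g^2(1-\vartheta)s^2$. Letting $\vartheta\uparrow1$ shows that $s=0$.

If $q$ is interior to $\mathcal Y$, then $r(k)\equiv q$. By (5), the optimal value of (3) decreases by at least $ae_k^2$ at each step, so $e_k\to0$.

Otherwise, we may assume $\mathcal Y\subset[0,\infty)$. By (5), the reference $y_k$ is feasible at time $k+1$, and
$$J_{k+1}\le J_k-ae_k^2+\Lambda|y_{k+1}-y_k| .\tag{19}$$
If $(y_k)$ is non-increasing, summing (19) gives $e_k\to0$.

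If instead $y_{k+1}>y_k$ at some time, optimality and (16) give $\omega(y_{k+1}^2-y_k^2)\le\Lambda(y_{k+1}-y_k)$, so $y_{k+1}\le\Lambda/\omega$. This applies at every increase, hence $y_k\le\Lambda/\omega$ from then on. By (4) and (19), eventually
$$J_{k+1}\le(1-a/\bar c)J_k+\Lambda^2/\omega,$$
and therefore
$$\limsup_{k\to\infty}\|x(k)-x^*\|\le\frac{\Lambda\sqrt{\bar c}}{a\sqrt\omega}+\frac{L_g\Lambda}\omega .\tag{20}$$
Fix $\omega_1$ satisfying (9), and let $\delta$ be the corresponding radius in Theorem 2. It is valid for every $\omega\ge\omega_1$. For large $\omega$, (20) brings the state into $\{\|x-x^*\|_P\le\delta\}$, and (10) gives convergence. ∎

### A.5 Proof of Theorem 4

**The free problem.** In terms of the predicted inputs $u(j)=K\hat x(j)+v(j)$, the constraints of (2) are
$$\hat x(j)\in\mathcal X\ominus\mathcal R(j),\qquad u(j)\in\mathcal U\ominus K\mathcal R(j),\qquad\hat x(N)-Gy\in\mathcal E .$$
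The *free problem* is obtained by dropping the first constraint and the constraint $y\in\mathcal Y$. Its feasible set in $(x,\mathbf u,y)$ is a symmetric polyhedron.

Since $AG=G$, this set and the tracking cost are invariant under $(x,\mathbf u,y)\mapsto(x+G\eta,\mathbf u,y+\eta)$. The tracking cost is even and strictly convex in $\mathbf u$. The input sets are nested and the terminal law is admissible on the invariant set $\mathcal E$. Thus the usual shift shows that a nominal successor remains feasible with the same $y$.

The set $-(I+A)^{-1}B\mathcal U$ is bounded, and $CG=I$. Hence there is $\Delta$ such that, for every $x$ in this set, $\|Cx\|<\Delta$ and all feasible solutions of the free problem satisfy
$$\|\hat x(j)\|<\Delta\quad(0\le j\le N),\qquad\|y\|<\Delta .\tag{21}$$

**The cones.** Eliminating $\mathbf u$, the feasible references at $x$ form a set $\mathcal Q(x)=\{y:Hy\le b+Fx\}$, which is a polytope when non-empty. Remove from $\mathbb R^p$ all proper subspaces spanned by rows of $H$ and coordinate vectors. The cones of the theorem are the connected components of what remains.

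Let $\mathcal C$ be one of them, and consider a non-empty polytope defined by inequalities with these normals, up to sign. No $n\in\mathcal C$ is orthogonal to an edge, so $n^\top y$ has a unique maximizing vertex. This vertex is locally constant in $n$, and is therefore the same for all $n\in\mathcal C$.

**A symmetric orbit.** Add the constraint $y\in[-\Delta,\Delta]^p$ to the free problem. Since $A$ is invertible, the feasible states then form a symmetric polytope $\mathcal S$.

For $x\in\mathcal S$, let $y(x)$ be the vertex of $\mathcal Q(x)\cap[-\Delta,\Delta]^p$ selected by $\mathcal C$. Let $\mathbf u(x)$ minimize the tracking cost for $(x,y(x))$, and denote its first element by $u_0(x)$. The non-empty slices of a polytope vary continuously with the parameter [17], and both optimizers are unique, so both are continuous in $x$.

By the shift property and symmetry, the continuous map
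$$x\mapsto-\big(Ax+Bu_0(x)\big)$$
sends $\mathcal S$ into itself. Brouwer's theorem gives a fixed point $\bar x$. Write $\bar y=y(\bar x)$ and $\bar{\mathbf u}=\mathbf u(\bar x)$. Then
$$A\bar x+B\bar u_0=-\bar x .\tag{22}$$
In particular $\bar x\in-(I+A)^{-1}B\mathcal U$. By (21), the added constraint is redundant at $\bar x$. Thus $\bar y$ is the unique maximizer of $n^\top y$ on $\mathcal Q(\bar x)$ for every $n\in\mathcal C$.

**The setpoints.** Let $n^\pm\in\pm\mathcal C$ be outer normals of $\mathcal Y$ at $q$. For $\mu>0$, put $r^\pm=q+\mu T^{-1}n^\pm$. Then
$$V_O(y-r^\pm)=\|y-q\|_T^2-2\mu\,(n^\pm)^\top(y-q)+\text{const},$$
so $q(r^\pm)=q$.

By (21) and the choice of $\eta$, the true and the free problems have the same feasible sets at the states $G\eta\pm\bar x$. These sets are polytopes in $(\mathbf u,y)$. On a polytope, the gap between a linear function and its maximum is at least a positive multiple of the distance to the maximizing face [17]. The other terms of the objective are Lipschitz on the polytope and do not depend on $\mu$. For large $\mu$, the minimizer therefore lies on the face that maximizes $(n^\pm)^\top y$.

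On that face $y=\eta\pm\bar y$, and the best input sequence is $\pm\bar{\mathbf u}$. By (22), the setpoint $r^+$ sends $G\eta+\bar x$ to $G\eta-\bar x$, and $r^-$ sends it back. The outputs $\eta\pm C\bar x$ lie in $\mathcal B(\eta,\Delta)$. ∎

## References

[1] M. Polver, D. Limon, F. Previdi, A. Ferramosca. Robust tracking MPC for perturbed nonlinear systems – Extended version. arXiv:2508.14248, 2025.

[2] D. Limon, I. Alvarado, T. Alamo, E. F. Camacho. MPC for tracking piecewise constant references for constrained linear systems. *Automatica* 44, 2008.

[3] D. Limon, A. Ferramosca, I. Alvarado, T. Alamo. Nonlinear MPC for tracking piece-wise constant reference signals. *IEEE Transactions on Automatic Control* 63, 2018.

[4] P. Krupa, J. Köhler, A. Ferramosca, I. Alvarado, M. N. Zeilinger, T. Alamo, D. Limon. Model predictive control for tracking using artificial references: Fundamentals, recent results and practical implementation. arXiv:2406.06157, 2024.

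[5] A. Ferramosca, D. Limon, I. Alvarado, T. Alamo, E. F. Camacho. MPC for tracking with optimal closed-loop performance. *Automatica* 45, 2009.

[6] J. Köhler, M. A. Müller, F. Allgöwer. A nonlinear tracking model predictive control scheme for dynamic target signals. *Automatica* 118, 2020.

[7] M. Köhler, L. Krügel, L. Grüne, M. A. Müller, F. Allgöwer. Transient performance of MPC for tracking. arXiv:2303.10006, 2023.

[8] J. Köhler, D. Zhang, R. Soloperto, A. Carron, M. Zeilinger. An MPC framework for efficient navigation of mobile robots in cluttered environments. arXiv:2509.15917, 2025.

[9] M. Nonhoff, J. Köhler, M. A. Müller. Online convex optimization for constrained control of linear systems using a reference governor. *IFAC World Congress*, 2023.

[10] D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.

[11] A. W. M. Dress, R. Scharlau. Gated sets in metric spaces. *Aequationes Mathematicae* 34, 1987.

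[12] R. W. Cottle, A. F. Veinott. Polyhedral sets having a least element. *Mathematical Programming* 3, 1972.

[13] A. Comăneci. Tropical convexity in location problems. arXiv:2307.04465, 2023.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] P. J. Campo, M. Morari. Robust control of processes subject to saturation nonlinearities. *Computers & Chemical Engineering* 14, 1990.

[16] S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *International Conference on Machine Learning*, 2019.

[17] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 1952.
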